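# Neural SDE - Sharp total variation rates in depth, width and number of inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks whose parameters shrink with depth are known to converge in law to diffusion processes. We show that the whole output layer converges in total variation, and we find how deep the network must be. For tanh and similar activations, depth $L$, width $D$ and $N$ well-conditioned inputs, the distance has exact order $\min\{1,\sqrt{ND}/L\}$. When the activation has non-zero curvature at the origin, the limit explodes with positive probability and the distance converges to that probability.

## 1 Introduction

This work concerns the accuracy of diffusion limits as descriptions of deep but finite networks. Peluchetti and Favaro [12, Theorem 2.1] proved that an identity ResNet with activation $\phi$ and parameter variances of order $1/L$ converges in law to a diffusion, jointly over two inputs and at fixed width. They also showed that the limit does not explode if $\phi''(0)=0$. Later work on related architectures gives mean-square errors of order $L^{-1/2}$, in some cases uniformly in the width [8, 10, 18]. These results do not say when the $ND$ output coordinates of a wide network, taken together, become statistically indistinguishable from those of the diffusion.

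We answer this question and show that: i) for $\phi''(0)=0$ the output converges in Hellinger distance, with a bound explicit in $L$, $D$ and $N$ and with no growth condition on $\phi$; ii) for tanh the bound is attained at every well-conditioned set of inputs, so that the approximation holds in total variation if and only if $L\gg\sqrt{ND}$; iii) for $\phi''(0)\ne0$ explosion has positive probability and is the only obstruction to convergence in total variation, for any number of inputs.

## 2 Neural SDE Limits in Total Variation

### 2.1 Diffusion Processes and Distances

Fix $\sigma_w>0$ and $\sigma_b\ge0$. Let $W_t\in\mathbb R^{D\times D}$ and $b_t\in\mathbb R^D$ have independent Brownian entries, of variances $\sigma_w^2t/D$ and $\sigma_b^2t$. The limiting SDE is

$$dx_t=\phi'(0)(dW_t\,x_t+db_t)+\tfrac12\phi''(0)\,q(x_t)1_D\,dt,\qquad q(x)=\sigma_b^2+\sigma_w^2|x|^2/D,\tag{1}$$

where $1_D$ is the vector of ones. We solve it from inputs $x_0^1,\dots,x_0^N$ with the same noise. For $N=2$ this is the diffusion of [12], whose $\sigma_w^2$ is our $\sigma_w^2/D$. Let $\mu$ be the joint law of the $N$ solutions at time 1, with a cemetery state if one of them has exploded.

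For finite measures put $\mathrm{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ and $H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. For probability measures, $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$.

### 2.2 Architecture, Parameter Distributions and Activation Functions

Let $h=1/L$. The network is

$$x_{l+1}=x_l+\phi(W_lx_l+b_l),\qquad l=0,\dots,L-1,\tag{2}$$

where $\phi$ is Borel and acts on each coordinate. Let $\mu_L$ be the law of $(x_L^1,\dots,x_L^N)$. The first assumption below is in force throughout.

**Assumption 2.1** (Parameters). *All entries of all $W_l$ and $b_l$ are independent centered Gaussians, of variances $\sigma_w^2h/D$ and $\sigma_b^2h$ respectively.*

**Assumption 2.2** (Activation Function). *$\phi$ is $C^2$ near 0, $\phi(0)=0$, $\phi'(0)\neq0$, and for some $\beta\in[0,1]$, as $u\to0$:*
$$\phi''(u)=O(|u|),\qquad \phi''(u)+\phi''(-u)=O(|u|^{1+\beta}).$$

Every activation allowed in [12] with $\phi''(0)=0\ne\phi'(0)$ satisfies this with $\beta=0$. If it is also odd, or $C^4$ near 0, then $\beta=1$ is allowed. When $\phi'(0)=0$ the limit is deterministic.

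**Assumption 2.3** (Inputs). *The matrix $K_{ij}=\sigma_b^2+\sigma_w^2\langle x_0^i,x_0^j\rangle/D$ satisfies $\max_iK_{ii}\le\Lambda$ and $K\succeq\lambda I$, with $\lambda>0$.*

This forces $N\le D+1$. Any $N\le D$ orthogonal inputs of norm $\sqrt D$ satisfy it with $\lambda=\sigma_w^2$ and $\Lambda=\sigma_w^2+\sigma_b^2$.

### 2.3 Joint Diffusion Limits

Our main result follows. All proofs are in the Appendix.

**Theorem 2.1.** *Let Assumptions 2.2 and 2.3 hold.*

*(a) There is $C$, depending only on $\phi,\beta,\sigma_w,\Lambda$, such that for all $L,D,N$:*
$$\mathrm{TV}(\mu_L,\mu)\le H(\mu_L,\mu)\le C\sqrt{ND/\lambda}\;L^{-(1+\beta)/2}.$$

*(b) Suppose also that $\phi$ is odd and $C^3$ on $\mathbb R$, that $\phi''$ and $\phi'''$ are bounded, and that $|\phi'|\le|\phi'(0)|$. There are positive $c,C,L_0$, depending only on $\phi,\sigma_w,\lambda,\Lambda$, such that for all $L\ge L_0$ and all $D,N$:*
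$$c\min\Big\{1,\frac{\sqrt{ND}}L\Big\}\le \mathrm{TV}(\mu_L,\mu)\le H(\mu_L,\mu)\le C\min\Big\{1,\frac{\sqrt{ND}}L\Big\}.$$

Part (b) covers tanh, erf, arctan, sine and the identity. With two inputs, depth $L\gg\sqrt D$ is necessary and sufficient, so the network may be much wider than it is deep. With $N$ proportional to $D$, the condition is $L\gg D$.

The invertibility of $K$ cannot be dropped, and the exponent of $L$ in (a) is optimal for every $\beta$.

**Proposition 2.2.** *Let $\sigma_b>0$.*

*(a) Let $\phi$ be real analytic and not a polynomial, with $\phi(0)=\phi''(0)=0$. If the inputs are distinct and $K$ is singular, as it is when $N\ge D+2$, then $\mathrm{TV}(\mu_L,\mu)=1$ for every $L$.*

*(b) Let $\phi(u)=u+|u|^{3+\beta}$, and fix $D$ and one input. Then $\mathrm{TV}(\mu_L,\mu)\ge cL^{-(1+\beta)/2}$ for some $c>0$ and all large $L$.*

When $\phi''(0)\ne0$, as for swish and GELU, the restriction on $N$ disappears but mass is lost to explosion.

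**Theorem 2.3.** *Let $\phi$ be $C^3$ near 0, with $\phi(0)=0$ and $\phi'(0)\phi''(0)\ne0$. Fix $\sigma_b>0$, $D\ge2$ and any finite number of distinct inputs. The probability $p_*$ of explosion by time 1 lies in $(0,1)$, and as $L\to\infty$:*
$$\sup_{A\subset\mathbb R^{D\times N}}\big(\mu(A)-\mu_L(A)\big)\to0,\qquad\text{equivalently}\qquad \mathrm{TV}(\mu_L,\mu)\to p_*.$$

In this setting the sufficient condition $\phi''(0)=0$ of [12] for non-explosion is therefore also necessary.

## 3 Related Work and Conclusions

[13, 14] extend the weak limit of [12] to several inputs and correlated parameters, and point out that explosion may occur. [5, 10] prove strong convergence of related ResNets to SDEs. [8] obtains a width-uniform error $O(L^{-1/2})$ for ReLU networks. [18] obtains this rate in operator norm for linear networks, and [7] gives strong bounds for the corresponding matrix random walks. None of these bounds controls total variation.

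The closest result in that metric is [3], which gives order $1/L$ for the Euler scheme with bounded measurable test functions, under a uniform Hörmander condition and in fixed dimension; see also [2]. We follow its strategy of integrating the local errors by parts, using a right inverse of the derivative in the manner of [4]. What is new here is the sharp dependence on $D$ and $N$, the matching lower bound, and the treatment of (2), which is not an Euler scheme. The operator norm bound in Lemma B.1 is close to estimates in [18]. The bracket computation for Theorem 2.3 adapts an idea of [6], and the passage from weak to total variation convergence in its proof is a known principle [1, 2].

For Bayesian inference, Theorem 2.1 says when a ResNet prior can be replaced by its limit for all bounded functions of the outputs at once. Our statements concern the output layer, since the step interpolation of the whole path is singular with respect to the diffusion. We do not claim that the dependence on $\lambda$ is optimal, and Theorem 2.3 gives no rate.

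## A Gaussian Calculus and Distances

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|T\|_p=(\mathbb E|T|^p)^{1/p}$. For functions of a standard Gaussian vector, $\nabla$ is the derivative, $\delta$ is its adjoint, and $\|T\|_{k,p}=\sum_{j\le k}\|\nabla^jT\|_p$. For scalar $\omega$ we have $\delta(\omega u)=\omega\,\delta u-\langle\nabla\omega,u\rangle$.

We use three standard facts, whose constants do not depend on any dimension.

- **Meyer's inequality** [11, Proposition 1.5.7]: $\|\delta u\|_{k,p}\le C_{k,p}\|u\|_{k+1,p}$ for $1<p<\infty$, also when $\delta u$ takes values in a Hilbert space.
- **Poincaré's inequality** [15]: $\|S-\mathbb ES\|_4\le C\|\nabla S\|_4$ for scalar $S$.
- **Gaussian matrices** [17, Corollary 5.35]: a standard Gaussian $D\times(D+1)$ matrix satisfies $\Pr(\|Z\|>2\sqrt{D+1}+t)\le 2e^{-t^2/2}$. Hence $\mathbb Ee^{\|Z\|^2/8}\le e^{CD}$, and Jensen's inequality gives
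$$\mathbb Ee^{t\|Z\|^2}\le e^{CtD}\qquad(0\le t\le1/8).\tag{3}$$

For a smooth operator-valued function $M$ define, pointwise, $[M]_j=\sup_{|v|=1}|\nabla^j(Mv)|$. Thus $[M]_0=\|M\|$. If $M$ has $m$ columns, then

$$[MM']_j\le\sum_i\binom ji[M]_i[M']_{j-i},\qquad [M\otimes I]_j=[M]_j,\qquad |\nabla^jM|\le\sqrt m\,[M]_j.\tag{4}$$

The first rule follows from Leibniz's formula and $\sum_{a,b}|\partial_aM\,\partial_bM'v|^2\le[M]_i^2\sum_b|\partial_bM'v|^2$, where $a,b$ run over index tuples of lengths $i$ and $j-i$. It includes the case of a vector $M'$. The other two follow by summing over columns.

**Lemma A.1.** *Let $F_t(z)$ be $C^1$ in $(t,z)$, and let $\omega(z)\in[0,1]$ have compact support. Suppose that for all bounded smooth $f$ and all $t\in[0,1]$:*
$$|\partial_t\mathbb E[\omega f(F_t)]|\le\varepsilon\,\mathbb E[\omega f(F_t)^2]^{1/2}.$$
*Then the laws of $F_0$ and $F_1$ are at Hellinger distance at most $\varepsilon/2+2\Pr(\omega\ne1)^{1/2}$.*

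*Proof.* Let $\nu_tf=\mathbb E[\omega f(F_t)]$, which we may assume is not the zero measure. Let $p_t=\nu_t*\varphi$ for a centered Gaussian density $\varphi$. For $f\in C_c^\infty$, the hypothesis for $f*\varphi$ and Jensen's inequality give $|\int f\partial_tp_t|\le\varepsilon(\int f^2p_t)^{1/2}$. By duality $\|\partial_t\sqrt{p_t}\|_{L^2}\le\varepsilon/2$.

Integrate in $t$ and let $\varphi$ shrink. Since $H$ is weakly lower semicontinuous, $H(\nu_0,\nu_1)\le\varepsilon/2$. Finally, the squared distance from $\nu_t$ to the law of $F_t$ is at most $\mathbb E(1-\omega)$. □

**Lemma A.2.** *Let $v_l$ be adapted with values in a Euclidean space, let $\mathbb E_l$ denote conditioning on the past, and let $p\ge2$. If for all $l<L$*
$$\|\mathbb E_l\Delta v_l\|_p\le C_0h(\|v_l\|_p+\eta),\qquad\|\Delta v_l\|_p\le C_0\sqrt h(\|v_l\|_p+\eta),$$
*then $\|\max_{l\le L}|v_l|\|_p\le C(\|v_0\|_p+\eta)$, where $C$ depends only on $C_0$ and $p$.*

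*Proof.* Burkholder's inequality in Hilbert space and Minkowski's inequality give
$$\big\|\max_{k\le l}|v_k|\big\|_p^2\le C\|v_0\|_p^2+Ch\sum_{k<l}(\|v_k\|_p^2+\eta^2).$$
Apply Gronwall's lemma. □

**Lemma A.3.** *Let $\nu,\nu'$ be probability measures with $|\nu f-\nu'f|\ge\eta$, $\nu f^4+\nu'f^4\le C_0$ and $H(\nu,\nu')\le C_0\eta$. Then $\mathrm{TV}(\nu,\nu')\ge c\eta$, where $c>0$ depends only on $C_0$.*

*Proof.* Split $f$ at $|f|=M$ and apply Cauchy–Schwarz to the tail:
$$\eta\le2M\,\mathrm{TV}+H\cdot\big(2(\nu+\nu')(f^21_{|f|>M})\big)^{1/2}\le2M\,\mathrm{TV}+C_0\sqrt{2C_0}\,\eta/M.$$
Take $M=2C_0\sqrt{2C_0}$. □

## B Proof of Main Theorem

We first compare linear networks of depths $L$ and $2L$. We then treat the nonlinearity as a perturbation.

Constants never depend on $L,D,N$, on layer indices, or on the parameter $\theta$ below. Each $L^p$ bound is claimed for fixed $p$ and $L\ge L_0(p)$, and only finitely many $p$ are used. Part (a) is trivial for bounded $L$, because $H\le\sqrt2$ and $\lambda\le\Lambda$.

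### B.1 Linear Networks

Put $n=D+1$, $\psi=\sigma_w\phi$ and $\alpha=\psi'(0)$. Let $\mathcal M$ and $\mathcal V$ be the spaces of $n\times n$ and $n\times N$ matrices whose last row is zero. Let $Z=(Z_l,Z_l')_{l<L}$ be standard Gaussian in $\mathcal M^{2L}$, and let $g_l=(Z_l+Z_l')/\sqrt{2D}$. In the coordinates $y=(\sigma_wx,\sigma_b\sqrt D)\in\mathbb R^n$, the network has the law of

$$y_{l+1}=y_l+\psi(\sqrt h\,g_ly_l).$$

Let $Y_l$ have columns $y_l^1,\dots,y_l^N$. Then $Y_0^\top Y_0=DK$, so $O=Y_0K^{-1/2}/\sqrt D$ has orthonormal columns. Our distances are unchanged by injective affine maps, so we may take $Y_LK^{-1/2}$ as the output.

Let $s=\alpha\sqrt{h/(2D)}$. For $\theta\in[0,1]$ define

$$A_l=I+s(Z_l+Z_l')+\theta s^2Z_l'Z_l,\qquad G_{m,l}=A_{m-1}\cdots A_l,\qquad F=\sqrt D\,G_{L,0}O.$$

At $\theta=0$, $F$ is the output of the depth-$L$ network with $\psi(u)=\alpha u$. Call its law $\nu_L$. At $\theta=1$ we have $A_l=(I+sZ_l')(I+sZ_l)$, so $F$ has law $\nu_{2L}$.

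Write $\Gamma_l=I+\theta sZ_l'$ and $\Gamma_l'=I+\theta sZ_l$. The derivatives of $A_l$ with respect to $Z_l$ and $Z_l'$, in a direction $\xi$, are $s\Gamma_l\xi$ and $s\xi\Gamma_l'$.

Let $r_*=1/(4|s|)$, which is a constant times $\sqrt{DL}$. Let $\Omega_l=\{\|Z_l\|,\|Z_l'\|<r_*\}$ and $\Omega=\bigcap_l\Omega_l$. Norms of functions defined only on $\Omega$ are integrated over $\Omega$.

Call $M$ *tame* if $[M]_j1_\Omega$ and $[M^\top]_j1_\Omega$, for $j\le3$, are bounded in every $L^p$ under the convention above. By (4), if $M$ and $M'$ are tame, then so are $MM'$ and the map $V\mapsto MVM'$.

**Lemma B.1.** *The matrices $\Gamma_l^{\pm1}$, $\Gamma_l'$ and $G_{m,l}^{\pm1}$ are tame. For $\theta=0$, $\|G_{m,l}\|$ is bounded in $L^p$ without restriction to $\Omega$.*

*Proof.* We first bound operator norms. On $\Omega_l$ we have $\|A_l-I\|\le9/16$. By the Neumann series, for a unit vector $v$,
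$$|A_l^{\pm1}v|^2\le1\pm2s\langle v,(Z_l+Z_l')v\rangle+Cs^2(\|Z_l\|^2+\|Z_l'\|^2).$$
For $\theta=0$ and the plus sign this holds everywhere. Let $k=pD$, so that $ks^2=p\alpha^2h/2$ is small. The inequality $1+u\le e^u$, Cauchy–Schwarz and (3) give
$$\mathbb E[|A_l^{\pm1}v|^k1_{\Omega_l}]\le \exp(Ck^2s^2+Cks^2D)\le e^{C_pkh}.$$
By independence, $\mathbb E[|G_{m,l}^{\pm1}v|^k1_\Omega]\le e^{C_pk}$. The unit sphere has a $1/2$-net with at most $5^n\le25^D$ points. Hence $\|G_{m,l}^{\pm1}\|1_\Omega$ has $L^k$ norm, and so $L^p$ norm, at most $50e^{C_p}$. The same argument proves the last claim of the lemma.

Next, direct computation gives $[sZ_l]_1=|s|\sqrt D$ and $[sZ_l^\top]_1=|s|\sqrt n$, and likewise for $Z_l'$. By (4), on $\Omega$,
$$[M]_j\le Ch^{j/2}\qquad(j\le3)$$
for $M=A_l,\Gamma_l,\Gamma_l'$ and their transposes. The same bound holds for their inverses, by induction on $j$ after differentiating $MM^{-1}=I$.

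Now split $\nabla^jG_{m,l}^{\pm1}$ into at most $L^j$ blocks, according to the layers of the $j$ differentiated variables. In the norm $[\cdot]_j$, each block is at most $Ch^{j/2}$ times the product of the operator norms of at most $j+1$ undifferentiated segments. The square of $[G_{m,l}^{\pm1}]_j$ is at most the sum of the squares of these bounds. Minkowski's and Hölder's inequalities finish the proof, since $L^jh^j=1$. Transposes are treated identically. □

We need a cutoff inside $\Omega$. Fix a smooth density on $[-1,1]$ and rescale it to $[-1/n,1/n]$. Let $\chi_0$ be the indicator of $\{\xi\in\mathcal M:\|\xi\|\le r_*/2\}$, convolved in each entry with this density. The convolution moves matrices by at most 1 in norm. Put $\chi=\prod_l\chi_0(Z_l)\chi_0(Z_l')$.

Then $\chi$ has compact support in $\Omega$, and its partial derivatives of order at most 3 are $O(n^3)$. Moreover,

$$\chi=1\text{ on an open set of probability at least }1-4Le^{-cDL}.\tag{5}$$

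In particular $\|\chi\|_{3,p}\le C$.

We also need a right inverse of $\nabla F$. For $V\in\mathcal V$, let $UV\in\mathcal M^{2L}$ have zero $Z_l'$-components and $Z_l$-components
$$\sqrt h\,U_lV=\frac{h}{s\sqrt D}\,\Gamma_l^{-1}G_{L,l+1}^{-1}\,V\,O^\top G_{l,0}^{-1}.$$
These lie in $\mathcal M$ because the left factors have last row $e_n^\top$. Each layer contributes $hV$ to $\nabla F\,UV$, so

$$\nabla F\,U=I_{\mathcal V}\quad\text{on }\Omega.\tag{6}$$

The maps $U_l$ are tame, since $h/(s\sqrt D)=\sqrt{2h}/\alpha$. We have $[U]_j^2\le h\sum_l[U_l]_j^2$ and, by Cauchy–Schwarz, $[U^\top]_j^2\le h\sum_l[U_l^\top]_j^2$. Hence $U$ is tame.

**Lemma B.2.** *Let $k\le3$, let $f$ be smooth on the affine space $\sqrt D\,O+\mathcal V$, and let $T:\Omega\to\mathcal V^{\otimes k}$ be smooth. Then*
$$|\mathbb E[\chi^{3+k}\langle f^{(k)}(F),T\rangle]|\le C\|T\|_{k,16}\,\mathbb E[\chi^6f(F)^2]^{1/2}.$$

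*Proof.* Let $U$ act on the first factor of $T$. By (6), $\langle f^{(k)}(F),T\rangle=\langle\nabla(f^{(k-1)}(F)),UT\rangle$. Integration by parts turns the expectation into $\mathbb E[\chi^{2+k}\langle f^{(k-1)}(F),T'\rangle]$, where
$$T'=\delta(\chi UT)-(2+k)\langle\nabla\chi,UT\rangle.$$
Meyer's inequality, (4) and Hölder's inequality give $\|T'\|_{k-1,p}\le C\|T\|_{k,2p}$. Repeat until $k=0$ and apply Cauchy–Schwarz. □

**Lemma B.3.** $H(\nu_L,\mu)\le C\sqrt{ND}\,h$.

*Proof.* Fix a layer $l$ and drop its index. Put $P=G_{L,l+1}$, $X=\sqrt D\,G_{l,0}O$ and $V_{ik}=Pe_i\otimes X^\top e_k$, identifying $uv^\top$ with $u\otimes v$. These do not depend on layer $l$.

The contribution of this layer to $\partial_\theta F$ is $s^2\sum Z'_{ij}Z_{jk}V_{ik}$, summed over $i,j\le D$ and $k\le n$. Let $\partial$ and $\partial'$ denote derivatives in $Z_{jk}$ and $Z'_{ij}$. After integrating by parts in these two variables, the contribution of the layer to $\partial_\theta\mathbb E[\chi^6f(F)]$ is

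$$s^2\sum_{i,j,k}\mathbb E\big\langle\partial'\partial\big(\chi^6f^{(1)}(F)\big),V_{ik}\big\rangle.\tag{7}$$

Here
$$\partial F=sP\Gamma e_j\otimes X^\top e_k,\qquad \partial'F=sPe_i\otimes(\Gamma'X)^\top e_j,\qquad\partial'\partial F=\theta s^2V_{ik}.$$
The terms of (7) in which $\chi$ is not differentiated add up to
$$\mathbb E\big[\chi^6\big(\langle f^{(2)}(F),T_2\rangle+\langle f^{(3)}(F),T_3\rangle\big)\big].$$
Let $\Pi=\sum_{i\le D}e_ie_i^\top$. Carrying out the sums gives, up to a fixed permutation of tensor indices,
$$T_2=\theta s^4D\,(P\Pi P^\top)\otimes(X^\top X),\qquad T_3=s^4\,(P\Pi P^\top)\otimes(X^\top X)\otimes(P\Gamma\Pi\Gamma'X).$$

By Lemma B.1 and (4), the three matrices in $T_3$ have $\|\cdot\|_{3,p}$ norms $O(\sqrt D)$, $O(D\sqrt N)$ and $O(\sqrt{DN})$ respectively. Since $s^4=O(h^2/D^2)$ and $N\le2D$,
$$\|\chi T_2\|_{2,16}\le Ch^2\sqrt{ND},\qquad\|T_3\|_{3,16}\le Ch^2N\le Ch^2\sqrt{ND}.$$

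The remaining terms of (7) have the form $\mathbb E[\chi^{3+m}\langle f^{(m)}(F),T\rangle]$ with $m\in\{1,2\}$, where each summand of $T$ has a derivative of $\chi$ as a factor. By (5), Lemma B.1 and Hölder's inequality,
$$\|T\|_{m,16}\le Cn^C(Le^{-cDL})^{1/32}\le Ch^2.$$

Apply Lemma B.2, sum over the $L$ layers, and apply Lemma A.1 with weight $\chi^6$. This gives $H(\nu_L,\nu_{2L})\le C\sqrt{ND}\,h$. Summing a geometric series, $H(\nu_L,\nu_{2^mL})\le C\sqrt{ND}\,h$ for all $m$.

Because $\phi''(0)=0$, the linear network is the Euler scheme of (1), whose coefficients are Lipschitz. Thus $\nu_{2^mL}\to\mu$ weakly [9], and lower semicontinuity of $H$ gives the claim. □

### B.2 The Nonlinear Remainder

From now on $\theta=0$, so that $A_l=I+\alpha\sqrt h\,g_l$.

**Lemma B.4.** *Let $R$ be a $\mathcal V$-valued $C^2$ function of $Z$ with $\|R\|_{2,8}\le\varepsilon$. Then the laws of $F$ and $F+R$ are at Hellinger distance at most $C(\varepsilon+h)$.*

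*Proof.* We may assume $\varepsilon\le1$. On $\Omega$ let $B=\nabla R\,U$, an operator on $\mathcal V$. By (4),
$$|B|\le\|U\||\nabla R|,\qquad|\nabla B|\le\|U\||\nabla^2R|+[U^\top]_1|\nabla R|.$$
Fix a smooth even function $\zeta:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put $\omega=\chi\,\zeta(16|B|^2)$. By (5) and Markov's inequality, $\Pr(\omega\ne1)\le C(h^2+\varepsilon^2)$.

On the support of $\omega$ we have $\|B\|<1/2$. There, for $t\in[0,1]$, the vector $u=U(I+tB)^{-1}R$ satisfies $\nabla(F+tR)\,u=R$, and
$$|u|\le2\|U\||R|,\qquad|\nabla u|\le2[U]_1|R|+\|U\|\big(4|\nabla B||R|+2|\nabla R|\big),\qquad|\nabla\omega|\le|\nabla\chi|+C|\nabla B|.$$
Integration by parts gives
$$\partial_t\mathbb E[\omega^2f(F+tR)]=\mathbb E\big[\omega f(F+tR)\,\{\delta(\omega u)-\langle\nabla\omega,u\rangle\}\big].$$
The term in braces has $L^2$ norm at most $C\varepsilon$, by Meyer's and Hölder's inequalities. Apply Lemma A.1 with weight $\omega^2$. □

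Now consider the recursion

$$y_{l+1}=A_ly_l+\varrho_l,\qquad\varrho_l=\zeta_l\,\rho(w_l),\qquad w_l=\sqrt h\,g_ly_l,\tag{8}$$

in two cases.

- **Case I** (truncated network). Take $\rho(u)=(\psi(u)-\alpha u)\zeta(u/u_0)$ with a small fixed $u_0>0$, and $\zeta_l=\zeta(\sqrt h\,|y_l|^2/D)$.
- **Case II** (original network, under the hypotheses of part (b)). Take $\rho(u)=\psi(u)-\alpha u$, $\zeta_l=1$ and $\beta=1$.

In both cases $\rho$ is $C^2$ on $\mathbb R$. For $j\le2$ we have $|\rho^{(j)}(u)|\le C|u|^{3-j}$, and the even part of $\rho$ satisfies $|\rho_e^{(j)}(u)|\le C|u|^{3+\beta-j}$.

**Lemma B.5.** *In both cases $\|y_l^i\|_p\le C\sqrt D$, and $R_l=Y_l-G_{l,0}Y_0$ satisfies*
$$\|R_l\|_{2,p}\le C\sqrt{ND}\,h^{(1+\beta)/2}.$$

*Proof.* Take $p\ge2$. By Minkowski's inequality it suffices to treat one input. Let $\tilde Z$ be an independent copy of $Z$, with associated matrices $\tilde g_l$. For a function of $Z$, a superscript $(j)$ denotes its $j$-th derivative along $Z+t\tilde Z$ at $t=0$.

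For a $C^2$ function $r$, averaging over $\tilde Z$ gives $\tilde{\mathbb E}|r^{(1)}|^2=|\nabla r|^2$ and $\tilde{\mathbb E}|r^{(2)}|^2\ge2|\nabla^2r|^2$. Hence $\|\nabla^jr\|_p\le\|r^{(j)}\|_p$, and it is enough to bound these directional derivatives.

We have $w_l^{(j)}=\sqrt h\,(g_ly_l^{(j)}+j\tilde g_ly_l^{(j-1)})$. Put $a_j=\sum_{i\le j}|y_l^{(i)}|/\sqrt D$. Given the layers before $l$ of both $Z$ and $\tilde Z$, each coordinate of $(w_l,w_l^{(1)},w_l^{(2)})$ is a centered Gaussian triple. Its $j$-th component has standard deviation at most $2\sqrt h\,a_j$.

In Case I the derivatives of $\zeta_l$ vanish unless $1\le\sqrt h\,a_0^2\le2$. There they satisfy
$$|\zeta_l^{(1)}|\le Ca_1/a_0,\qquad|\zeta_l^{(2)}|\le C(a_2/a_0+a_1^2/a_0^2).$$
Let $\pi_0=a_0^3$, $\pi_1=a_0^2a_1$ and $\pi_2=a_0^2a_2+a_0a_1^2$. In both cases the chain rule gives

$$\big(\mathbb E_l|\varrho_l^{(j)}|^p\big)^{1/p}\le C\sqrt D\,h^{3/2}\pi_j,\qquad|\mathbb E_l\varrho_l^{(j)}|\le C\sqrt D\,h^{(3+\beta)/2}a_0^\beta\pi_j.\tag{9}$$

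For the second bound, the contribution of the odd part of $\rho$ changes sign when the Gaussian triple does. Only $\rho_e$ therefore contributes to the mean.

We claim that $a_0,a_1,a_2$ are bounded in every $L^p$. The increment of $y_l^{(j)}$ is $\alpha w_l^{(j)}+\varrho_l^{(j)}$. Its first term is conditionally centered, with conditional $L^p$ norm at most $C\sqrt{Dh}\,a_j$.

- In Case I, $\varrho_l^{(j)}$ vanishes unless $\sqrt h\,a_0^2\le2$, and then $h^{3/2}\pi_j\le2h(a_j+1_{j=2}\,a_0a_1^2)$.
- In Case II the whole increment is conditionally centered. Its conditional $L^p$ norm is at most $C\sqrt{Dh}\,(a_j+1_{j=2}\,a_1^2)$, because $\psi'$ and $\psi''$ are bounded.

Lemma A.2, applied successively for $j=0,1,2$, proves the claim.

Finally, $r_l=y_l-G_{l,0}y_0$ starts at zero and satisfies
$$\Delta r_l^{(j)}=\alpha\sqrt h\,(g_lr_l^{(j)}+j\tilde g_lr_l^{(j-1)})+\varrho_l^{(j)}.$$
By (9), Lemma A.2 applies successively for $j=0,1,2$ with $\eta=\sqrt D\,h^{(1+\beta)/2}$. □

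*Proof of Theorem 2.1(a).* The truncated and original networks agree unless, in the truncated one, some $|y_l^i|/\sqrt D$ exceeds $h^{-1/4}$ or some coordinate of some $w_l^i$ exceeds $u_0$ in absolute value. By Lemma B.5 and Markov's inequality with exponents 12 and 6, each such event has probability $O(h^3)$. Their union has probability $O(NDh^2)$. Truncation therefore costs $O(\sqrt{ND}\,h)$ in Hellinger distance.

The truncated output is $F+R_LK^{-1/2}$, and Lemma B.5 gives
$$\|R_LK^{-1/2}\|_{2,8}\le C\sqrt{ND/\lambda}\,h^{(1+\beta)/2}.$$
Lemmas B.3 and B.4 and the triangle inequality complete the proof. □

### B.3 The Lower Bound

*Proof of Theorem 2.1(b).* The upper bound is part (a) with $\beta=1$. For the lower bound we work in Case II, and constants may now depend on $\lambda$. Put $\varepsilon=\sqrt{ND}\,h$. We apply Lemma A.3 to a standardized version of $S_L$, where $S_l=|Y_lK^{-1/2}|^2$. Let $S_\infty$ be the same statistic for the diffusion.

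*Fluctuations.* For a fixed matrix $X$,

$$\|\nabla(G_{l,0}X)\|^2\le2s^2\|X\|^2\sum_{k<l}\|G_{l,k+1}\|^2\|G_{k,0}\|^2.\tag{10}$$

So $\|\nabla(G_{l,0}X)\|$ is $O(\|X\|/\sqrt D)$ in $L^p$. With $R=R_LK^{-1/2}$ we have $|\nabla S_L|\le2(\|\nabla F\|+|\nabla R|)|F+R|$. Poincaré's inequality and Lemma B.5 give
$$\|S_L-\mathbb ES_L\|_4\le C\sqrt{ND}\,(1+\varepsilon).$$

For the linear network, $\mathbb E|F|^2=ND(1+\alpha^2h)^L$. Letting its depth tend to infinity yields $\mathbb ES_\infty=NDe^{\alpha^2}$ and $\|S_\infty-\mathbb ES_\infty\|_4\le C\sqrt{ND}$. Since $|\mathbb ES_L-\mathbb E|F|^2|\le\|R\|_2(2\|F\|_2+\|R\|_2)$, we also have $|\mathbb ES_\infty-\mathbb ES_L|\le CNDh$.

*Bias.* Let $K_l=Y_l^\top Y_l/D$. Given the past, one unit's pre-activations over the $N$ inputs form a vector $w\sim\mathcal N(0,hK_l)$. As $\psi$ is odd,
$$\mathbb ES_{l+1}=\mathbb ES_l+D\,\mathbb E|K^{-1/2}\psi(w)|^2.$$
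Expand $\psi(w)=\alpha w+\rho(w)$ and integrate the cross term by parts:

$$\mathbb ES_{l+1}\le(1+\alpha^2h)\mathbb ES_l+2Dh\sum_i\mathbb E\big[(K^{-1}K_l)_{ii}\,\alpha\rho'(w_i)\big]+CNDh^3.\tag{11}$$

Here $\alpha\rho'=\alpha\psi'-\alpha^2\le0$ and $\|\rho'(w_i)\|_4\le Ch$.

Write $(K^{-1}K_l)_{ii}=\langle Y_lK^{-1}e_i,Y_le_i\rangle/D$. The vectors $Y_0K^{-1}e_i$ and $Y_0e_i$ have norms $O(\sqrt D)$ and inner product $D$. If $Y_l$ is replaced by $G_{l,0}Y_0$, the expression has mean $(1+\alpha^2h)^l$. Its standard deviation is then $O(D^{-1/2})$, by (10) and Poincaré's inequality.

The replacement error has $L^{4/3}$ norm at most $CD^{-1/2}(\|R_lK^{-1}e_i\|_2+\|R_le_i\|_2)$. The sum of these errors over $i$ is at most $C\sqrt{N/D}\,\|R_l\|_2\le CNh$. Therefore
$$\sum_i\big\|(K^{-1}K_l)_{ii}-(1+\alpha^2h)^l\big\|_{4/3}\le CN(D^{-1/2}+h).$$

The positive constant $(1+\alpha^2h)^l$ makes a non-positive contribution to the sum in (11). Applying Hölder's inequality to the rest and iterating,
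$$\mathbb ES_L\le ND(1+\alpha^2h)^L+CNDh\,(D^{-1/2}+h).$$
When $N=1$ the sum in (11) is itself non-positive, and the term $D^{-1/2}$ can be omitted. Since $e^{\alpha^2}-(1+\alpha^2h)^L\ge\alpha^4h/2$, there are constants $L_0,D_0$ such that

$$\mathbb ES_\infty-\mathbb ES_L\ge cNDh\tag{12}$$

whenever $L\ge L_0$ and either $D\ge D_0$ or $N=1$.

*Conclusion.* In these cases let $f=(S-\mathbb ES_\infty)/(\sqrt{ND}(1+\varepsilon))$, viewed as a function of the output. Its fourth moments are bounded under both laws. By (12), its means differ by at least $c\varepsilon/(1+\varepsilon)$. Also $H(\mu_L,\mu)\le C\varepsilon/(1+\varepsilon)$. Lemma A.3 gives the lower bound.

If $D<D_0$, then $N\le D_0+1$ is bounded. Keeping only the first input cannot increase total variation, so the case $N=1$ gives the bound with a smaller constant. □

## C Proofs of the Complementary Results

*Proof of Proposition 2.2.* (a) Since $K$ is singular and $\sigma_b>0$, there is $v\ne0$ with $\sum v_i=0$ and $\sum v_ix_0^i=0$. The solution of (1) is affine in its input, so $\sum v_ix^i=0$ holds $\mu$-almost surely.

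The first coordinate of $\sum v_ix_L^i$ is an analytic function of the parameters. It vanishes with probability zero unless it vanishes identically. Suppose it does, and set all layers but the first to zero. For a linear form $\ell$ separating the inputs, we get $\sum v_i\phi(t\ell(x_0^i)+b)=0$ for all $t,b$.

Differentiating $k$ times at $t=0$ gives $\phi^{(k)}(b)\sum v_i\ell(x_0^i)^k=0$. No derivative of $\phi$ vanishes identically, so the Vandermonde determinant forces $v=0$, a contradiction.

(b) Consider the truncated network (8), for which $\rho\ge0$. At each layer, $\sigma_b\le|y_l|/\sqrt D\le C$ with probability at least $1/2$. Hence, for large $L$, the mean of the first coordinate increases by at least $ch^{(3+\beta)/2}$ per layer. For the diffusion this mean is constant.

Fourth moments are bounded, and the proof of Theorem 2.1(a) bounds the Hellinger distance by $Ch^{(1+\beta)/2}$. Lemma A.3 gives the claim for the truncated network. Removing the truncation costs $O(h^2)$ in total variation. □

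*Proof of Theorem 2.3.* Here constants may depend on everything except $L$. Put $a=\phi'(0)$ and $\kappa=\phi''(0)/2$.

*Explosion.* For one input, the generator of (1) is $q(x)$ times that of $\xi_u=x_0+aB_u+\kappa u1_D$, where $B$ is a standard Brownian motion. By time change, the lifetime has the law of $\int_0^\infty du/q(\xi_u)$.

The process $m_u=\operatorname{sgn}(\kappa)\langle1_D,\xi_u\rangle/D$ is a non-degenerate Brownian motion with drift $|\kappa|$, and $q(\xi_u)\ge\sigma_b^2+\sigma_w^2m_u^2$. For any $M>0$, with positive probability $m_u\ge M+|\kappa|u/2$ for all $u\ge\sigma_b^2/2$. On this event the lifetime is at most $1/2+2/(\sigma_w^2|\kappa|M)$. Taking $M$ large gives $p_*>0$.

*Localization.* Take $M>2+\max_i|x_0^i|$, and a smooth compactly supported map $\tau$ with $\tau(x)=x$ for $|x|\le M$. Replace $x$ by $\tau(x)$ in the coefficients of (1) and inside $\phi$ in (2). Replace $\phi$ by a compactly supported $C^3$ function that agrees with it near 0. Take the network parameters to be the increments of $W_t$ and $b_t$. Let $\Phi$ and $\Phi_L$ be the resulting outputs over all $N$ inputs.

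We have $\phi(w)=aw+\kappa w^2+O(|w|^3)$. A network increment thus differs from the Euler increment at the same point by a conditionally centered term of order $h$ and a term of order $h^{3/2}$, in every $L^p$. By Lemma A.2 and the strong convergence of the Euler scheme for Lipschitz coefficients [9], the maximal error over the layers tends to zero in $L^2$.

Next differentiate in a random direction, as in Lemma B.5. The increments of $x_l^{(1)}$ and $x_l^{(2)}$ are, coordinatewise,
$$\phi'(w)w^{(1)}\qquad\text{and}\qquad\phi'(w)w^{(2)}+\phi''(w)(w^{(1)})^2.$$
Conditionally on the past, $w,w^{(1)},w^{(2)}$ are centered Gaussians. Their standard deviations are at most $C\sqrt h$ times $1$, $1+|x_l^{(1)}|$ and $1+|x_l^{(1)}|^2+|x_l^{(2)}|$ respectively. Since $\phi'(w)=a+O(|w|)$, Lemma A.2 gives $\sup_L\|\Phi_L\|_{2,p}<\infty$ for every $p$.

Now let $\nabla$ be the Malliavin derivative. The Wiener chaos expansion gives
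$$\|\nabla(\Phi_L-\Phi)\|_2^2\le\|\Phi_L-\Phi\|_2\,\|\Phi_L-\Phi\|_{2,2}\to0.$$
Hence the Malliavin matrices $\gamma_L$ of $\Phi_L$ converge in probability to the Malliavin matrix $\gamma$ of $\Phi$.

*Non-degeneracy.* We use Hörmander's theorem in the following form [11, Section 2.3]. Consider an SDE with smooth coefficients having bounded derivatives. If its diffusion fields, and their iterated brackets with each other and with the Stratonovich drift, span the space at the initial point, then $\det\gamma>0$ almost surely.

Inside the ball of radius $M$, the diffusion fields of (1) span all affine vector fields. The Stratonovich drift $V_0$ is an affine field plus a non-zero multiple of $|x|^21_D$. Bracketing $V_0$ with $\sum_jx_j\partial_j$ shows that the Lie algebra $\mathfrak L$ in Hörmander's condition contains $|x|^21_D$.

Choose orthonormal coordinates with $1_D$ along the first axis. Then
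$$[x_1\partial_1,|x|^2\partial_1]+|x|^2\partial_1=2x_1^2\partial_1\in\mathfrak L.$$
The homogeneous quadratic fields in $\mathfrak L$ form a finite-dimensional space that is stable under brackets with linear fields, and hence under rotations. Since $D\ge2$, it contains $\langle e,x\rangle^2e$ for every unit vector $e$. For $v\perp e$,
$$\big[\langle e,x\rangle^2e,\ \langle e,x\rangle^kv\big]=k\langle e,x\rangle^{k+1}v.$$
Starting from the affine fields, we obtain $\langle e,x\rangle^kv\in\mathfrak L$ for every $k\ge0$.

If $e$ separates the inputs, polynomial interpolation shows that the values of these fields at the inputs span $(e^\perp)^N$. Two non-parallel choices of $e$ span $\mathbb R^{D\times N}$. Brackets for the $N$-input system are computed input by input, so $\det\gamma>0$ almost surely.

*Convergence.* Let $\Psi$ be a smooth cylindrical functional, bounded with bounded derivative. For $\eta>0$ put $\omega_L=\Psi\,(1-\zeta(\det\gamma_L/\eta))$, and define $\omega$ likewise from $\gamma$. Then $\omega_L\to\omega$ in $L^1$. Integration by parts and the uniform Sobolev bounds give
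$$|\mathbb E[\omega_L\partial_if(\Phi_L)]|=\big|\mathbb E[f(\Phi_L)\,\delta(\omega_L(\nabla\Phi_L)^\top\gamma_L^{-1}e_i)]\big|\le C_{\eta,\Psi}\|f\|_\infty.$$

The signed measures $A\mapsto\mathbb E[\omega_L1_A(\Phi_L)]$ are thus tight and have densities bounded in $BV$. They are therefore relatively compact in total variation. They converge weakly to $A\mapsto\mathbb E[\omega1_A(\Phi)]$, and hence also in total variation. Let $\eta\downarrow0$ and approximate an indicator by $\Psi$ in $L^1$. For every event $\mathcal E$ we obtain

$$\sup_A\big|\Pr(\Phi_L\in A,\mathcal E)-\Pr(\Phi\in A,\mathcal E)\big|\to0.\tag{13}$$

Let $\mathcal E$ be the event that all $N$ diffusion paths stay in the open ball of radius $M-1$ up to time 1. On $\mathcal E$, $\Phi$ is the output of (1). The localized network converges uniformly over the layers, and its largest pre-activation tends to zero in probability. So on $\mathcal E$, $\Phi_L$ is the output of (2) except on an event of vanishing probability. By (13),
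$$\limsup_L\sup_{A\subset\mathbb R^{D\times N}}\big(\mu(A)-\mu_L(A)\big)\le1-p_*-\Pr(\mathcal E).$$
The right side tends to zero as $M\to\infty$. Since $\mu_L$ gives no mass to the cemetery, $\mathrm{TV}(\mu_L,\mu)$ equals $p_*$ plus the supremum on the left.

It remains to show that $p_*<1$. Replace the Brownian motions in the Stratonovich form of the localized SDE by smooth controls. By the support theorem [16], every uniform neighborhood of the resulting path has positive probability. One such equation, inside the ball, is $\dot x=V_0(x)-kx$. For large $k$ it keeps all inputs in the ball of radius $M-2$. Hence $\Pr(\mathcal E)>0$ and $p_*<1$. □
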